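# A Quadratically Convergent Majorization-Minimization Algorithm for the Karcher Mean, with a Sharp Data-Independent Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a majorization-minimization (MM) algorithm without step sizes for the Karcher mean of $n$ positive definite $p\times p$ matrices. Each iteration solves one linear system of order $p(p+1)/2$. Started at the arithmetic mean, or at an explicit multiple of any positive definite matrix, the iterates decrease to the Karcher mean. In exact arithmetic, their logarithmic errors in trace norm satisfy $\tau_{k+1}\le\tau_k-\log(1+\tau_k)\le\tau_k^2/2$ from the first iteration on. This recursion is sharp and does not involve $n$, $p$ or the data. If the data have Thompson diameter at most $D$, where $D\ge2$, a warm-started version reaches error $\varepsilon$ in $O(D^{2/3}\log D\,\log 8p)+\lceil\log_2\log_2(2/\varepsilon)\rceil$ iterations, including the warm start.

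## 1 Introduction

The geometric mean of positive numbers is their least squares mean on the logarithmic scale. This description extends to positive definite matrices $A_1,\dots,A_n\in\mathbb R^{p\times p}$. Given weights $w_i\ge0$ with sum one, their Karcher mean is

$$
\hat X=\arg\min_{X\succ0}F(X),\qquad F(X)=\frac12\sum_{i=1}^n w_i\|\log(X^{-1/2}A_iX^{-1/2})\|_F^2. \tag{1}
$$

We measure the spread of the data in the Thompson metric $d_\infty(X,Z)=\|\log(X^{-1/2}ZX^{-1/2})\|$, where $\|\cdot\|$ is the spectral norm. Throughout, $D$ is an upper bound on $\max_{i,j}d_\infty(A_i,A_j)$.

Many algorithms for (1) are surveyed in [16]. Gradient descent and its variants [1, 2, 8, 23] have linear convergence guarantees, with rates that deteriorate as $D$ grows. T. Zhang [24] introduced an MM algorithm that needs no step size. His main theorem states that it converges from every initialization, and that the objective values eventually converge linearly. No explicit rate is given there, and even for two scalars the error contracts asymptotically only by the factor $1-(1+D^2/4)^{-1/2}$ (Section 4). The recent ellipsoid method of Hu and Simchi-Levi [15], which treats much more general problems, uses $\log(1/\varepsilon)$ times a number of queries polynomial in the dimension and the radius.

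Riemannian Newton methods converge quadratically near the solution [12]. The closest global guarantee that we know follows from the work of Hirai, Nieuwboer and Walter [13], who proved that the squared distance on positive definite matrices is self-concordant. For equal weights, this bounds the number of damped Newton steps before the quadratic phase by $O(1+n(F(X_0)-F(\hat X)))$. From the arithmetic mean, that bound can be of order $npD^2$. For the related scaling problems, box-constrained Newton methods [3, 9] and path following [13] have iteration bounds that are linear, up to logarithms, in a bound on the distance to the solution.

In these guarantees, either the convergence is linear, or the quadratic estimate begins only in a neighborhood that depends on the problem. Our main result is an MM algorithm with a quadratic estimate that is global and the same for all data. Where [24] majorizes the objective function, we majorize the matrix-valued Karcher equation in the Loewner order. We prove the following in exact arithmetic, for a start at the arithmetic mean or at an explicit multiple of any positive definite matrix.

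First, the errors $\tau_k=\|\log(\hat X^{-1/2}X_k\hat X^{-1/2})\|_1$, where $\|\cdot\|_1$ is the trace norm, satisfy

$$
\tau_{k+1}\le\tau_k-\log(1+\tau_k)\qquad\text{for every }k\ge0.
$$

Equality holds for scalars, so noncommuting and ill-conditioned matrices are never worse than the scalar case. The number $\tau_k$ dominates the Riemannian distance to $\hat X$, and it can be computed exactly without knowing $\hat X$.

Second, the error falls to $1$ within $(14\,d_\infty(X_0,\hat X)+3)\log 8p$ iterations. This bound does not otherwise depend on $n$, the weights or the data.

Third, for $D\ge2$ a warm start brings the error to $1$ in $O(D^{2/3}\log D\,\log 8p)$ iterations in total. In either case, $\lceil\log_2\log_2(2/\varepsilon)\rceil$ further iterations give error $\varepsilon$.

These results concern the number of iterations. Our iteration solves a linear system, as a Newton step does, and so costs more than an iteration of [24].

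Section 2 reviews the Karcher equation and the form of the MM principle that we use. Section 3 gives the algorithm and its analysis. Section 4 discusses sharpness and computational cost.

## 2 Background

### 2.1 The Karcher equation

We write $\preceq$ for the Loewner order and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. Define

$$
\Gamma(X)=-\sum_i w_i\log(X^{-1/2}A_iX^{-1/2}),\qquad \Phi(X)=-X^{1/2}\Gamma(X)X^{1/2}.
$$

The derivative of $F$ is

$$
F'(X)[V]=-\langle\Phi(X),X^{-1}VX^{-1}\rangle, \tag{2}
$$

and $\hat X$ is the unique positive definite solution of the Karcher equation $\Gamma(X)=0$; see [7, Chapter 6]. Taking traces, first at $\hat X$ and then at $X$, gives

$$
\operatorname{tr}\Gamma(X)=\log\det X-\sum_iw_i\log\det A_i=\log\det X-\log\det\hat X. \tag{3}
$$

We use three symmetries.

* *Congruence.* Replacing $X,A_i$ by $CXC^T,CA_iC^T$, with $C$ invertible, conjugates every $X^{-1/2}A_iX^{-1/2}$ by the same orthogonal matrix $(CXC^T)^{-1/2}CX^{1/2}$. Thus $F$ and the spectrum of $\Gamma$ are unchanged, while $\Phi$ and $\hat X$ undergo the same congruence.
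* *Inversion.* Replacing $X,A_i$ by their inverses changes $\Gamma$ to $-\Gamma$ and $\hat X$ to $\hat X^{-1}$.
* *Scaling.* For real $c$, $\Gamma(e^cX)=\Gamma(X)+cI$.

Call $X\succ0$ **admissible** if $\Gamma(X)\succeq0$, or equivalently $\Phi(X)\preceq0$. The arithmetic mean $\sum_iw_iA_i$ is admissible, because $\log B\preceq B-I$. Any $X\succ0$ becomes admissible after the rescaling

$$
X\longmapsto e^{-\lambda_{\min}(\Gamma(X))}X. \tag{4}
$$

Yamazaki [22] proved that every admissible $X$ satisfies $X\succeq\hat X$. This also follows from Lemma 3.4 below.

The warm start uses the geodesic $Z\#_tA=Z^{1/2}(Z^{-1/2}AZ^{-1/2})^tZ^{1/2}$, $0\le t\le1$. It satisfies $d_\infty(Z,Z\#_tA)=t\,d_\infty(Z,A)$ and $(Z\#_tA)^{-1}=Z^{-1}\#_tA^{-1}$. A theorem of Ando and Hiai [4] states that

$$
\text{the eigenvalues of }\log(Z\#_tA)\text{ are majorized by those of }(1-t)\log Z+t\log A. \tag{5}
$$

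Also, operator monotonicity of the logarithm gives $\|\log X-\log Z\|\le d_\infty(X,Z)$.

### 2.2 Majorization-minimization in the Loewner order

By Yamazaki's inequality, $\hat X$ is the least matrix satisfying the constraint $\Phi(Z)\preceq0$. Suppose that a surrogate $G$ satisfies

$$
G(X,X)=\Phi(X),\qquad G(Z,X)\succeq\Phi(Z)\qquad\text{for all }X,Z\succ0. \tag{6}
$$

Given an admissible $X_k$, let $X_{k+1}$ be the least $Z$ with $G(Z,X_k)\preceq0$, provided that it exists. Then $X_{k+1}$ is admissible and $X_{k+1}\preceq X_k$. This is the constrained form of MM, also called inner approximation [19].

Our surrogate is the tangent to $\Phi$. It majorizes $\Phi$ because $\Phi$ is a weighted sum of relative operator entropies [11], which are operator concave. The algorithm is therefore also Newton's method for $\Phi(X)=0$ in the linear space of symmetric matrices, which differs from the Riemannian Newton method.

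Monotone convergence of Newton's method for concave matrix equations is classical. It appears in Kleinman's work on Riccati equations [17], and Damm and Hinrichsen [10] give a general theory. Our contribution is the quantitative analysis for the Karcher equation, which rests on (3) and on the self-adjointness of the linearization.

## 3 The algorithm

For $A=O\operatorname{diag}(e^{l_1},\dots,e^{l_p})O^T$ with $O$ orthogonal, define a linear operator on symmetric matrices by

$$
\mathcal H_A(V)=O\Big([\varphi(l_a-l_b)]_{a,b}\circ(O^TVO)\Big)O^T,\qquad \varphi(x)=\frac x2\coth\frac x2,\quad\varphi(0)=1.
$$

Here $\circ$ is the entrywise product. Put

$$
\mathcal M_X(V)=\sum_iw_i\mathcal H_{X^{-1/2}A_iX^{-1/2}}(V)+\frac12\big(\Gamma(X)V+V\Gamma(X)\big). \tag{7}
$$

The operator $\mathcal M_X$ is self-adjoint, and $\mathcal M_X(I)=I+\Gamma(X)$. Starting from an admissible $X_0$, the algorithm is

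$$
X_{k+1}=T(X_k),\qquad T(X)=X^{1/2}\,\mathcal M_X^{-1}(I)\,X^{1/2}. \tag{8}
$$

Let $\tau_k=\|\log(\hat X^{-1/2}X_k\hat X^{-1/2})\|_1$ and $\rho_k=d_\infty(X_k,\hat X)$, so that $\rho_k\le\tau_k\le p\rho_k$.

**Theorem 3.1.** *For every admissible $X_0$, the iteration (8) is well defined and converges to $\hat X$. It has the following properties.*

*(a) Every $X_k$ is admissible, $\hat X\preceq X_{k+1}\preceq X_k$, and $\tau_k=\log\det X_k-\sum_iw_i\log\det A_i$.*

*(b) For every $k\ge0$,*

$$
\tau_{k+1}\le\tau_k-\log(1+\tau_k)\le\tfrac12\tau_k^2. \tag{9}
$$

*(c) For every $k\ge0$,*

$$
F(X_{k+1})-F(\hat X)\le\Big(1-\frac1{2+4\rho_k}\Big)\big(F(X_k)-F(\hat X)\big).
$$

*(d) There is $k_0\le(14\rho_0+3)\log 8p$ such that $\tau_{k_0+j}\le2^{1-2^j}$ for all $j\ge0$.*

From the arithmetic mean, $\rho_0$ can be of order $D$. To obtain a bound sublinear in $D$, assume $D\ge2$ and use the following warm start.

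**Step 1.** Put $\theta=1/(D^{2/3}\log 8p)$ and $Z=A_1$. Perform $\lceil\theta^{-1}\log D\rceil$ sweeps. One sweep consists of the updates $Z\leftarrow Z\#_{\theta w_i}A_i$ for $i=1,\dots,n$.

**Step 2.** Keep $Z$ fixed, and let $P_t$ be the Karcher problem for $A_1,\dots,A_n,Z$ with weights $tw_1,\dots,tw_n,1-t$. Put $J=\lceil\log_2 2D\rceil$ and $X=Z$. For $t=2^{-J},2^{-J+1},\dots,1$ in turn, rescale $X$ by (4) and iterate (8) until $\operatorname{tr}\Gamma(X)\le1$. Here (4), (8) and $\Gamma$ all refer to $P_t$.

Step 1 is a cyclic geodesic walk of the kind studied by Holbrook [14], Lim and Pálfia [18] and Bačák [5]. Step 2 is a continuation method; a different homotopy for the Karcher mean is used in [21].

**Theorem 3.2.** *Let $D\ge\max\{2,\max_{i,j}d_\infty(A_i,A_j)\}$. Steps 1 and 2 together use $O(D^{2/3}\log D\,\log 8p)$ sweeps and iterations, with an absolute implied constant. They return an admissible $X_0$ with $\tau_0\le1$. For $0<\varepsilon\le1$, the iteration (8) from this $X_0$ satisfies $\tau_k\le\varepsilon$ whenever $k\ge\log_2\log_2(2/\varepsilon)$.*

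The proofs use four lemmas. The first two show that (8) is an MM algorithm for the surrogate

$$
G(Z,X)=X-X^{1/2}\mathcal M_X(X^{-1/2}ZX^{-1/2})X^{1/2}.
$$

Both $G$ and $T$ commute with simultaneous congruence of their arguments and the data. We may therefore normalize the current iterate, or the mean, to be $I$.

**Lemma 3.3.** *The surrogate $G$ satisfies (6).*

**Lemma 3.4.** *Let $X$ be admissible. Then $\mathcal M_X$ is positive definite, and $\mathcal M_X(V)\succeq0$ implies $V\succeq0$. The matrix $T(X)$ is the least $Z$ with $G(Z,X)\preceq0$. It is admissible, and $\hat X\preceq T(X)\preceq X$.*

**Lemma 3.5.** *Suppose that $I$ is admissible. Put $E=-\log\hat X$, $\rho=\|E\|$ and $a=\langle\Gamma(I),E\rangle$. Then*

$$
\tfrac12\|E\|_F^2\le F(I)-F(\hat X)\le a,\qquad \langle E,\mathcal M_I(E)\rangle\le(1+2\rho)a.
$$

**Lemma 3.6.** *Under the assumption of Theorem 3.2, the output of Step 1 satisfies $d_\infty(Z,\hat X)\le7D^{2/3}$ and $d_\infty(Z,A_i)\le2D$ for all $i$.*

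The outline is as follows. For admissible matrices, (3) says that the error and the residual have the same trace norm. Taking the trace of the linear system in (8) then gives (9). Lemma 3.5 compares the MM step with the geodesic toward $\hat X$, which gives parts (c) and (d). Finally, Lemma 3.6 ensures that every problem in Step 2 starts within distance $O(D^{2/3})$ of its solution.

### 3.1 Proof of Lemma 3.3

We begin with some integral formulas. For $A\succ0$ and $s>0$, let $P=(A+sI)^{-1}$ and $K=sP$, so that $0\prec K\prec I$ and $AP=I-K$. Scalar integration gives

$$
\log A=\int_0^\infty\Big(\frac{I}{1+s}-P\Big)ds,\qquad \int_0^\infty PAP\,ds=\int_0^\infty K(I-K)\frac{ds}s=I. \tag{10}
$$

For $\alpha,\beta>0$ we also have

$$
\int_0^\infty\frac{\alpha+\beta}{2(\alpha+s)(\beta+s)}\,ds=\varphi(\log\alpha-\log\beta).
$$

Working in an eigenbasis of $A$, we obtain

$$
\begin{aligned}
\mathcal H_A(V)&=\frac12\int_0^\infty\big(KV(I-K)+(I-K)VK\big)\frac{ds}s\\
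&=V+\frac12\int_0^\infty\big(K^2V+VK^2-2KVK\big)\frac{ds}s,
\end{aligned} \tag{11}
$$

where the second line follows from the first by (10).

To prove the lemma, assume $X=I$. The equality $G(I,I)=-\Gamma(I)=\Phi(I)$ is immediate. For $Z\succ0$, (10) gives

$$
Z^{1/2}\log(Z^{-1/2}AZ^{-1/2})Z^{1/2}=\int_0^\infty\Big(\frac Z{1+s}-Z(A+sZ)^{-1}Z\Big)ds.
$$

Put $C=A+sZ$. Expanding $(Z-CP)^TC^{-1}(Z-CP)\succeq0$ yields $ZC^{-1}Z\succeq PZ+ZP-PCP$. The integrand is therefore bounded above by

$$
PAP+\frac12\Big[\Big(\frac I{1+s}-P\Big)Z+Z\Big(\frac I{1+s}-P\Big)\Big]-\Big[\frac12(PZ+ZP)-sPZP\Big].
$$

By (10) and (11), this expression integrates to

$$
I+\tfrac12\big((\log A)Z+Z\log A\big)-\mathcal H_A(Z).
$$

Taking $A=A_i$ and summing with weights $w_i$ gives $\Phi(Z)\preceq I-\mathcal M_I(Z)=G(Z,I)$. ∎

### 3.2 Proof of Lemma 3.4

Assume $X=I$, and write $\mathcal M=\mathcal M_I$ and $\Gamma=\Gamma(I)\succeq0$. Since $\varphi\ge1$,

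$$
\langle V,\mathcal M(V)\rangle\ge\|V\|_F^2+\operatorname{tr}(V\Gamma V)\ge\|V\|_F^2.
$$

Thus $\mathcal M$ is positive definite.

Suppose that the least eigenvalue $\lambda$ of $V$ is negative, and let $v$ be a corresponding unit eigenvector. For every symmetric $K$,

$$
v^T(K^2V+VK^2-2KVK)v=2(Kv)^T(\lambda I-V)(Kv)\le0.
$$

By (7) and (11), $v^T\mathcal M(V)v\le\lambda+\lambda v^T\Gamma v<0$. Hence $\mathcal M(V)\succeq0$ implies $V\succeq0$.

Let $Y=T(I)=\mathcal M^{-1}(I)$, so that $G(Z,I)=\mathcal M(Y-Z)$. Then $G(Y,I)=0$, and $G(Z,I)\preceq0$ implies $Z\succeq Y$. In particular $I\succeq Y$.

Lemma 3.3 gives $\mathcal M(Y-\hat X)\succeq\Phi(\hat X)=0$, so $Y\succeq\hat X\succ0$. Applying Lemma 3.3 at $Y$ gives $\Phi(Y)\preceq G(Y,I)=0$. ∎

### 3.3 Proof of Lemma 3.5

We bound a third derivative by a second derivative. This technique comes from generalized self-concordance [6] and the analysis of box-constrained Newton methods [3, 9].

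By Lemma 3.4, $0\preceq E\preceq\rho I$. We may assume $\rho>0$. Put $f(t)=F(e^{-tE})$ and $A_i(t)=e^{tE/2}A_ie^{tE/2}$. By (2),

$$
f'(t)=\sum_iw_i\langle\log A_i(t),E\rangle,\qquad f'(0)=-a,\qquad f'(1)=0.
$$

Fix $i$ and $s$, and let $K(t)=s(A_i(t)+sI)^{-1}$. Since $A_i'=\frac12(EA_i+A_iE)$,

$$
K'=-\tfrac12\big(KE(I-K)+(I-K)EK\big).
$$

Define

$$
h_{i,s}(t)=-\langle K',E\rangle=\operatorname{tr}\big(EKE(I-K)\big)=\|N\|_F^2,\qquad N=(I-K)^{1/2}EK^{1/2}.
$$

Differentiating the integral for the logarithm and using (11), we get

$$
f''(t)=\sum_iw_i\int_0^\infty h_{i,s}(t)\frac{ds}s=\sum_iw_i\langle E,\mathcal H_{A_i(t)}(E)\rangle\ge\|E\|_F^2. \tag{12}
$$

Together with the values of $f'(0)$ and $f'(1)$, this proves $\frac12\|E\|_F^2\le f(0)-f(1)\le a$.

One more differentiation gives

$$
\begin{aligned}
h_{i,s}'&=\operatorname{tr}\big(K'E(I-2K)E\big)\\
&=\langle N^TN,K^{1/2}EK^{1/2}\rangle-\langle NN^T,(I-K)^{1/2}E(I-K)^{1/2}\rangle.
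\end{aligned}
$$

The first inner product is nonnegative, and the second is at most $\rho\|N\|_F^2$. Thus $h_{i,s}(t)\ge e^{-\rho t}h_{i,s}(0)$ for $t\ge0$. By (12),

$$
a=\int_0^1f''(t)\,dt\ge\frac{1-e^{-\rho}}\rho f''(0)\ge\frac{f''(0)}{1+\rho}.
$$

Finally, $\Gamma(I)\succeq0$ and $E^2\preceq\rho E$, so

$$
\langle E,\mathcal M_I(E)\rangle=f''(0)+\langle\Gamma(I),E^2\rangle\le(1+2\rho)a.\qquad∎
$$

### 3.4 Proof of Lemma 3.6

Each $e^DA_i$ dominates all the data and is therefore admissible. Lemma 3.4 and inversion give $d_\infty(A_i,\hat X)\le D$.

Normalize $\hat X=I$ and put $L_i=\log A_i$. Then $\sum_iw_iL_i=0$ and $\|L_i\|\le D$. By (5) and induction, every matrix $Z$ in Step 1 satisfies $\|\log Z\|\le D$. In particular $d_\infty(Z,A_i)\le2D$.

For $q>0$, consider the smoothed largest eigenvalue

$$
\psi(S)=q^{-1}\log\operatorname{tr}e^{qS}.
$$

It is convex and $1$-Lipschitz in the spectral norm. It satisfies $\psi(S)\ge\lambda_{\max}(S)$ and $0\le\psi''(S)[V,V]\le q\|V\|^2$; see [20]. By the Cauchy–Schwarz inequality, $|\psi''(S)[V,W]|\le q\|V\|\|W\|$.

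Let $S_0,\dots,S_n$ be the successive values of $\log Z$ in one sweep. The $i$th update moves $Z$ by at most $2\theta w_iD$ in the Thompson metric, so $\|S_i-S_0\|\le2\theta D$ for all $i$. Since $x\mapsto e^{qx}$ is convex, (5) and Taylor's formula give

$$
\begin{aligned}
\psi(S_i)&\le\psi\big(S_{i-1}+\theta w_i(L_i-S_{i-1})\big)\\
&\le\psi(S_{i-1})+\theta w_i\,\psi'(S_{i-1})[L_i-S_{i-1}]+2q\theta^2w_i^2D^2.
\end{aligned}
$$

The bound on $\psi''$ gives

$$
\psi'(S_{i-1})[L_i]\le\psi'(S_0)[L_i]+2q\theta D^2.
$$

Convexity and the Lipschitz bound give

$$
-\psi'(S_{i-1})[S_{i-1}]\le\psi(0)-\psi(S_{i-1})\le\psi(0)-\psi(S_0)+2\theta D.
$$

We sum over $i$. The terms $w_i\psi'(S_0)[L_i]$ add to zero, and we obtain

$$
\psi(S_n)-\psi(0)\le(1-\theta)\big(\psi(S_0)-\psi(0)\big)+\theta(2\theta D+4q\theta D^2).
$$

Initially $\psi(\log Z)-\psi(0)\le D$. After $m$ sweeps, therefore,

$$
\lambda_{\max}(\log Z)\le\frac{\log p}q+e^{-\theta m}D+2\theta D+4q\theta D^2.
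$$

Put $r=D^{2/3}$ and choose $q=r^{-1}\log 8p$. For the values of $\theta$ and $m$ in Step 1, the four terms are at most $r$, $r$, $r$ and $4r$. The same argument for the inverse data bounds $\lambda_{\max}(-\log Z)$ by $7r$. ∎

### 3.5 Proof of Theorem 3.1

**(a)** Lemma 3.4 gives admissibility and monotonicity. Since $X_k\succeq\hat X$, the matrix $\log(\hat X^{-1/2}X_k\hat X^{-1/2})$ is positive semidefinite, so its trace norm equals its trace. By (3),

$$
\tau_k=\log\det X_k-\sum_iw_i\log\det A_i=\operatorname{tr}\Gamma(X_k). \tag{13}
$$

For (b) and (c), normalize $X_k=I$ and write $\Gamma=\Gamma(I)$, $\mathcal M=\mathcal M_I$ and $Y=X_{k+1}$.

**(b)** By (a), the eigenvalues of $Y$ satisfy $e^{-\rho_k}\le y_1\le\dots\le y_p\le1$. Self-adjointness gives

$$
p=\langle I,\mathcal M(Y)\rangle=\langle\mathcal M(I),Y\rangle=\operatorname{tr}Y+\langle\Gamma,Y\rangle.
$$

Since $\Gamma\succeq0$, it follows from (13) that

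$$
\sum_{j=1}^p(1-y_j)=\langle\Gamma,Y\rangle\ge y_1\tau_k. \tag{14}
$$

Using $1/y_j\ge1+(1-y_j)$ for $j\ge2$, we obtain

$$
\frac1{\det Y}\ge\frac1{y_1}\Big(1+\sum_{j=2}^p(1-y_j)\Big)=1+\frac1{y_1}\sum_{j=1}^p(1-y_j)\ge1+\tau_k.
$$

By (13), $\tau_{k+1}=\tau_k+\log\det Y$. This proves the first inequality in (9), and the second is elementary. The limit $\tau$ of the nonincreasing sequence $\tau_k$ satisfies $\log(1+\tau)\le0$. Hence $\tau=0$ and $X_k\to\hat X$.

For later use, $-\log\det Y\ge\sum_j(1-y_j)$ and (14) also give

$$
\tau_{k+1}\le(1-e^{-\rho_k})\tau_k. \tag{15}
$$

**(c)** Let $U=I-Y\succeq0$, so that $\mathcal M(U)=\Gamma$. For $0\le t\le1$, put $Z_t=I-tU\succ0$. Lemma 3.3 gives

$$
\Phi(Z_t)\preceq I-\mathcal M(I-tU)=-(1-t)\Gamma.
$$

Also $Z_t^{-1}UZ_t^{-1}=U(I-tU)^{-2}\succeq U$. By (2),

$$
\frac d{dt}F(Z_t)=\langle\Phi(Z_t),Z_t^{-1}UZ_t^{-1}\rangle\le-(1-t)\langle\Gamma,U\rangle.
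$$

Integration gives $F(I)-F(Y)\ge\frac12\langle\Gamma,U\rangle$.

Take $E$ and $a$ from Lemma 3.5. The Cauchy–Schwarz inequality for $\mathcal M$ gives

$$
a^2=\langle\mathcal M(U),E\rangle^2\le\langle\Gamma,U\rangle\,\langle E,\mathcal M(E)\rangle\le\langle\Gamma,U\rangle(1+2\rho_k)a.
$$

Hence $\langle\Gamma,U\rangle\ge a/(1+2\rho_k)$, which also holds when $a=0$. Since $a\ge F(I)-F(\hat X)$, part (c) follows.

**(d)** Let $\Delta_k=F(X_k)-F(\hat X)$. In Lemma 3.5 we have $a\le\rho\operatorname{tr}\Gamma(I)$, so

$$
\tfrac12\rho_k^2\le\Delta_k\le\rho_k\tau_k\le p\rho_k^2.
$$

Suppose that $\rho_k\le r$ with $r>1$, and let

$$
m=\lceil(2+4r)\log 8p\rceil\le7r\log 8p.
$$

The sequence $\rho_k$ is nonincreasing by (a). Therefore (c) gives

$$
\rho_{k+m}^2\le2\Delta_{k+m}\le2pr^2e^{-m/(2+4r)}\le r^2/4.
$$

Apply this with $r=\rho_0,\rho_0/2,\dots$ for as long as $r>1$. After at most $14\rho_0\log 8p$ iterations we have $\rho_k\le1$, and hence $\tau_k\le p$.

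By (15), another $\lceil e\log p\rceil\le3\log 8p$ iterations give $\tau_k\le1$. Call this index $k_0$. By (9), $\tau_{k_0+j}/2\le(\tau_{k_0}/2)^{2^j}\le2^{-2^j}$. ∎

### 3.6 Proof of Theorem 3.2

Let $Z$ be the output of Step 1, and put $R=7D^{2/3}$. Write $\hat X_t$ for the solution of $P_t$. The residual of $P_t$ is

$$
\Gamma_t=t\Gamma+(1-t)\Gamma_0,\qquad\Gamma_0(X)=-\log(X^{-1/2}ZX^{-1/2}).
$$

By Lemma 3.6, $e^R\hat X\succeq Z$, so $\Gamma_0(e^R\hat X)\succeq0$. Also $\Gamma(e^R\hat X)=RI$. Thus $e^R\hat X$ is admissible for every $P_t$. Lemma 3.4 and inversion give

$$
d_\infty(\hat X_t,\hat X)\le R\qquad(0\le t\le1). \tag{16}
$$

We claim that each stage of Step 2 starts, after rescaling, within distance $4R+2$ of its solution. A rescaled point is admissible and hence lies above that solution. It suffices to bound it from above.

At the first stage, $t=2^{-J}$ and $\|\Gamma_t(Z)\|=t\|\Gamma(Z)\|\le2tD\le1$. The rescaled point is at most $eZ\preceq e^{2R+1}\hat X_t$.

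Now let $X$ be the output of a stage $t\le1/2$. Then $\Gamma_t(X)\succeq0$, and $d_\infty(X,\hat X_t)\le1$ by (13). By (16) and Lemma 3.6, both $d_\infty(X,Z)$ and $d_\infty(X,\hat X_{2t})$ are at most $2R+1$. Since $\|\Gamma_0(X)\|=d_\infty(X,Z)$,

$$
\Gamma_{2t}(X)=2\Gamma_t(X)-\Gamma_0(X)\succeq-(2R+1)I.
$$

The rescaled point for $P_{2t}$ is therefore at most $e^{2R+1}X\preceq e^{4R+2}\hat X_{2t}$. This proves the claim.

Theorem 3.1(d) holds for arbitrary weights, so each stage uses at most $(56R+31)\log 8p$ iterations. The total number of sweeps and iterations is at most

$$
\big\lceil D^{2/3}\log D\,\log 8p\big\rceil+(J+1)(392D^{2/3}+31)\log 8p.
$$

This is $O(D^{2/3}\log D\,\log 8p)$. The last problem $P_1$ is (1), so its output is admissible and has $\tau_0\le1$. By (9), the subsequent iterates satisfy $\tau_k\le2^{1-2^k}$. ∎

## 4 Examples and computational cost

The comparisons in this section are exact calculations. We report no numerical experiments.

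**Sharpness.** Let $n$ and $p$ be arbitrary, and let all $A_i$ be diagonal. Obtain $X_0$ from $\hat X$ by multiplying one diagonal entry by $e^{\tau_0}$, where $\tau_0>0$. Iteration (8) divides that entry by $1+\tau_k$ and leaves the others unchanged. Thus $\tau_{k+1}=\tau_k-\log(1+\tau_k)$, and the first inequality in (9) cannot be improved at any value of the error.

In this example $\rho_0=\tau_0$, and reaching error $1$ takes at least $(\rho_0-1)/\log(1+\rho_0)$ iterations. The dependence on $\rho_0$ in Theorem 3.1(d) is therefore optimal for (8) up to a logarithmic factor.

Once $\tau_0\le1$, the recursion gives the following bounds for every data set.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| bound on $\tau_k$ | $0.31$ | $0.040$ | $7.6\cdot10^{-4}$ | $2.9\cdot10^{-7}$ | $4.0\cdot10^{-14}$ |

**Comparison with the earlier MM algorithm.** Take $p=1$, $A_1=e^{D/2}$ and $A_2=e^{-D/2}$, with equal weights. In the variable $z=\log X$, the iteration of [24] is

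$$
z\longmapsto z-\operatorname{artanh}\frac{2z}{\sqrt{1+(z-D/2)^2}+\sqrt{1+(z+D/2)^2}}.
$$

Its derivative at the solution $z=0$ is $1-(1+D^2/4)^{-1/2}$. For large $D$, it therefore needs a number of iterations of order $D\log(1/\varepsilon)$ as $\varepsilon\to0$. For (8), the term that depends on the accuracy is $\log_2\log_2(2/\varepsilon)$, with coefficient one for all data.

**Cost of an iteration.** An iteration of (8) needs $n+1$ eigendecompositions and the solution of one positive definite linear system. Assembling and solving that system directly takes $O(np^5+p^6)$ operations. A sweep in Step 1 needs $O(n)$ eigendecompositions and matrix products, and no such system.

The system can also be solved iteratively, since applying $\mathcal M_X$ takes $O(n)$ matrix products. Suppose that (8) starts at the arithmetic mean. Then $X_k\preceq e^DA_i$, so all eigenvalues of $\log(X_k^{-1/2}A_iX_k^{-1/2})$ are at least $-D$. Since

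$$
\varphi(x-y)-\tfrac12(x+y)\le1-\min(x,y),
$$

the spectrum of $\mathcal M_{X_k}$ lies in $[1,1+D]$. Conjugate gradients then reduces the error of the linear system by a constant factor in $O(\sqrt{1+D})$ applications of the operator.

Inexact solutions can be made admissible. Suppose that $X$ is admissible and that a symmetric $\tilde Y$ satisfies $\|\mathcal M_X(\tilde Y)-I\|\le\eta<1$. Put $X'=(1-\eta)^{-1}X^{1/2}\tilde YX^{1/2}$. Then $G(X',X)\preceq0$, and Lemma 3.4 gives

$$
T(X)\preceq X'\preceq\frac{1+\eta}{1-\eta}\,T(X).
$$

Thus $X'$ is admissible, and (9) holds for it with the additional term $p\log\frac{1+\eta}{1-\eta}$.

## 5 Conclusion

Majorizing the Karcher equation in the Loewner order gives an MM algorithm that, like the algorithm of [24], needs no step size and decreases the objective. From any admissible start, its error is bounded by the scalar recursion $\tau\mapsto\tau-\log(1+\tau)$, at the price of one linear system per iteration. With a warm start, the number of iterations is independent of $n$, logarithmic in $p$, sublinear in $D$ and doubly logarithmic in $1/\varepsilon$. We do not know whether the factor $\log 8p$ is necessary, or whether the exponent $2/3$ can be lowered with iterations of the same cost.
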